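# Testing Task Equality under Unknown Covariate Shift via Random Matrix Theory, with Application to Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to decide whether two linear regression tasks have the same coefficients, when the coefficients are dense and the two feature covariances are unknown and may differ. Existing tests rely on sparsity or need more samples than features. For well-conditioned Gaussian designs in dimension $d$, we bound the minimax separation from above and below for all pairs of sample sizes. Without covariate shift, detecting a difference of size $\varepsilon$ takes $\Theta(\sqrt d/\varepsilon^2)$ samples per task. We prove that it takes $\Theta(\sqrt d/\varepsilon^2+d^{3/4}/\varepsilon)$ samples if the covariances commute. For general covariances and small fixed $\varepsilon$, it takes $d^{1-\Theta(1/\log(1/\varepsilon))}$ samples, even if they differ by a matrix of rank two. Simultaneous diagonalizability, a common simplification in transfer learning theory, therefore changes the sample complexity by a power of $d$. The lower bounds follow from an exact resolvent formula for the conditional law of the responses.

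## 1 Introduction

Two tasks can differ in the law of their inputs, which is called covariate shift, or in the rule mapping inputs to outputs, which is called concept shift. Under the first kind of shift a single predictor serves both tasks, while under the second, pooling the data introduces a bias. Distinguishing the two is therefore a basic step in transfer and multi-task learning. With plentiful data one fits both models and compares them [6]. We ask when the comparison is possible with too few samples to fit either model.

**Our Method.** For $t\in\{1,2\}$ we observe $n_t$ independent examples
$$
x\sim\mathcal N(0,\Sigma_t),\qquad y=x^\top\beta_t+\sigma_tz,\qquad z\sim\mathcal N(0,1)\text{ independent of }x. \tag{1}
$$
All parameters are unknown, and we test whether $\beta_1=\beta_2$. The data give unbiased estimates of $\Sigma_t$ and of $\xi_t=\Sigma_t\beta_t$. Our tests combine these into a vector whose mean vanishes, exactly or nearly, under the null. For the lower bounds, we construct priors under which the responses are exactly Gaussian given the two designs. Their covariance is a bilinear form in a resolvent, so indistinguishability reduces to a perturbation bound for that resolvent.

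**Contributions and Main Results.**

1. For commuting covariances, we find the minimax separation up to constants for all $n_1,n_2$. It contains an interaction term $d^{3/2}/(n_1n_2)$, which produces the exponent $3/4$.
2. For general covariances, our bounds match up to constant factors in the separation and the sample size, and an arbitrarily small change in the condition number. In particular, $d^\alpha$ samples with $\alpha<1$ never suffice to detect all shifts of fixed size.
3. The general problem is polynomially harder than the problem without covariate shift throughout the range $n_1+n_2\le(1-\eta)d$.
4. For equal sample sizes, the lower bounds in the first two items persist when both noise levels are known and equal.

**Applications.** The results limit the accuracy of any estimator of the transfer distance between two tasks. They also give a rate-optimal test for commuting covariances that runs in linear time.

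## 2 Related Work

**Two-Sample Tests in Regression.** High-dimensional versions of Chow's test [6] have been developed for sparse coefficients [4, 18]. Zhu and Bradic [19] allow dense coefficients under structural conditions on the designs. The closest work is that of Gao and Wang [8], who remove a dense common coefficient by projecting the responses onto the orthogonal complement of the pooled design. That complement is nontrivial only when $n_1+n_2>d$. Without a model, conditional two-sample testing is impossible in general [12]. To our knowledge, the minimax rate in model (1) with dense coefficients, unknown covariate shift and $n_1+n_2<d$ was open.

**Inference with Fewer Samples than Features.** The one-sample detection rate $\sqrt d/n$ is classical [10, 17]. Unknown covariance is a recognized obstacle to estimating quadratic functionals [5, 16]. For a single task, Kong and Valiant [11] estimate the unexplained variance from $d^{1-\Theta(1/\log(1/\varepsilon))}$ samples and prove a corresponding lower bound. We use their combination of polynomial approximation with unbiased moment estimates, and the dual idea of matching moments. Hardness of estimation does not imply hardness of testing, however. Their lower bound applies to two identical tasks, whereas testing with equal covariances needs only $\sqrt d/\varepsilon^2$ samples. Our placement of a perturbation deep in a Krylov space resembles oracle lower bounds for linear equations [14].

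**Covariate Shift and Closeness Testing.** Analyses of transfer learning often assume commuting covariances [13, 15]. Our results measure the statistical value of that assumption. Our two-term rate is analogous to the rates for testing closeness of discrete distributions [2, 3].

## 3 Framework

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. We order the tasks so that $n_1\ge n_2\ge1$, and set
$$
N=n_1+n_2,\qquad \delta=\beta_1-\beta_2,\qquad a=\frac{\sqrt d}{n_2},\qquad \rho_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$
The designs $X_t\in\mathbb R^{n_t\times d}$ are stacked into $X\in\mathbb R^{N\times d}$, and the responses into $Y\in\mathbb R^N$. The matrix $P_t$ projects $\mathbb R^N$ onto the coordinates of task $t$. We put $K=XX^\top/d$ and $D=K-I$, and write $K_{22},D_{22}$ for their task-2 diagonal blocks. The Chebyshev polynomials satisfy
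$$
T_\ell\Big(\frac{\kappa+1}{\kappa-1}\Big)=\frac{\rho_\kappa^{-\ell}+\rho_\kappa^{\ell}}2. \tag{2}
$$
Positive constants $c,C$ may change from line to line. They depend only on $\kappa$, and on $\kappa'$ and $\eta$ where these appear. Throughout, $d$ exceeds a constant of the same kind, and $\asymp$ denotes equality up to such constants.

### 3.1 Testing Model

The two samples are independent and follow (1). Within a given class of parameters, we test
$$
H_0:\ \delta=0\qquad\text{against}\qquad H_1(\varepsilon):\ \|\delta\|\ge\varepsilon .
$$
The *minimax separation* of the class is the infimum of those $\varepsilon$ for which some test has worst-case type I and type II errors summing to at most $1/3$.

### 3.2 Assumptions

**Assumption 1 (Bounded parameters).** For a fixed $\kappa>1$ and $t=1,2$, we have $\kappa^{-1}I\preceq\Sigma_t\preceq I$, $\|\beta_t\|\le1$ and $\sigma_t\le1$.

We write $\varepsilon_{\rm all}$ for the minimax separation under Assumption 1 alone. We write $\varepsilon_{\rm com}$ when also $\Sigma_1\Sigma_2=\Sigma_2\Sigma_1$, and $\varepsilon_{\rm eq}$ when also $\Sigma_1=\Sigma_2$. The covariances, including their eigenvectors, are unknown in all three classes. Since $\|\delta\|\le2$, we have $\varepsilon_{\rm eq}\le\varepsilon_{\rm com}\le\varepsilon_{\rm all}\le2$.

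## 4 Main Theoretical Results

### 4.1 Minimax Separation Rates

**Theorem 1 (Equal and commuting covariances).**
$$
\text{(i)}\quad\varepsilon_{\rm eq}^2\asymp1\wedge\frac{\sqrt d}{n_2},\qquad\qquad
\text{(ii)}\quad\varepsilon_{\rm com}^2\asymp1\wedge\Big(\frac{\sqrt d}{n_2}+\frac{d^{3/2}}{n_1n_2}\Big).
$$
Both lower bounds hold even if $\Sigma_1=I$ is known.

Part (i) is the classical rate, included for comparison. For general covariances, define
$$
\Phi_\kappa(n_1,n_2)=1\wedge\inf_{\ell\in\{1,2,\dots\}}\Big\{\rho_\kappa^{2\ell}+\frac{\sqrt d}{n_2}\Big(1\vee\frac d{n_1}\Big)^{\ell}\Big\}.
$$

**Theorem 2 (General covariances).** For every $\kappa'\in(1,\kappa)$,
$$
c\,\Phi_{\kappa'}(Cn_1,n_2)\ \le\ \varepsilon_{\rm all}^2\ \le\ C\,\Phi_\kappa(n_1/C,n_2).
$$
If $n_1\ge6d$, then $\varepsilon_{\rm all}^2\asymp1\wedge a$.

**Theorem 3 (A gap up to the interpolation threshold).** Fix $\eta\in(0,1)$. If $n_1+n_2\le(1-\eta)d$, then
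$$
\varepsilon_{\rm all}^2\ge c\,(1\wedge a)^{1-c}.
$$

The lower bounds in Theorems 2 and 3 hold even under the restriction $\operatorname{rank}(\Sigma_1-\Sigma_2)\le2$.

**Theorem 4 (Known noise).** If $n_1=n_2$, the lower bounds on $\varepsilon_{\rm com}$ in Theorem 1 and on $\varepsilon_{\rm all}$ in Theorem 2 remain valid when the commuting and general classes are restricted to $\sigma_1=\sigma_2=1$.

Appendix A proves the upper bounds, and Appendices B–D prove the lower bounds.

### 4.2 Analysis of the Terms

**Interaction term.** Under the null, $\xi_1=\Sigma_1\beta$ and $\xi_2=\Sigma_2\beta$ for a common $\beta$. When the covariances commute, the identity $\Sigma_2\xi_1=\Sigma_1\xi_2$ eliminates $\beta$. Estimating either side multiplies the sampling errors of the two tasks, which gives the term $d^{3/2}/(n_1n_2)$.

**Approximation term.** In noncommuting variables, the equation $p(\Sigma_1,\Sigma_2)\Sigma_1=q(\Sigma_1,\Sigma_2)\Sigma_2$ has no nonzero polynomial solution, because the monomials on the two sides end in different letters. We instead invert $\Sigma_1$ approximately. A residual polynomial of degree $\ell$ leaves a squared bias of order $\rho_\kappa^{2\ell}$, and each degree multiplies the stochastic error by a factor of order $d/n_1$. Theorem 2 shows that every test faces this trade-off.

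### 4.3 Equal Sample Sizes

Let $n_1=n_2=n$. For $\varepsilon$ below a constant, Theorem 1 gives the sample complexities
$$
n_{\rm eq}\asymp\frac{\sqrt d}{\varepsilon^2},\qquad n_{\rm com}\asymp\frac{\sqrt d}{\varepsilon^2}+\frac{d^{3/4}}{\varepsilon}.
$$

For general covariances, take $n=\lfloor d^\alpha\rfloor$ with $1-\frac1{2\ell+2}<\alpha<1-\frac1{2\ell+4}$ for an integer $\ell\ge0$. The stochastic term of degree $j$ in $\Phi$ has order $d^{\,j+1/2-\alpha(j+1)}$. It tends to zero for $j=\ell$ and to infinity for $j=\ell+1$, and it increases with $j$. Hence, for $d$ large enough in terms of $\alpha$,
$$
c\,\rho_{\kappa'}^{\ell}\le\varepsilon_{\rm all}\le C\rho_\kappa^{\ell}.
$$
A small fixed shift therefore costs $d^{1-\Theta(1/\log(1/\varepsilon))}$ samples. For example, at $n=d^{4/5}$ we have $\varepsilon_{\rm eq}\asymp d^{-3/20}$, $\varepsilon_{\rm com}\asymp d^{-1/20}$ and $\varepsilon_{\rm all}\asymp1$.

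## 5 The Tests in Practice

### 5.1 Construction of the Statistics

Split each sample into two halves of size $m_t=\lfloor n_t/2\rfloor$. On the first halves, let $\hat\Sigma_t$ and $\hat\xi_t$ be the averages of $xx^\top$ and $xy$, and form the following vector $\hat\mu$.

| Class | $\hat\mu$ | $\mu=\mathbb E\hat\mu$ |
|---|---|---|
| Equal | $\hat\xi_1-\hat\xi_2$ | $\Sigma_1\delta$ |
| Commuting | $\hat\Sigma_2\hat\xi_1-\hat\Sigma_1\hat\xi_2$ | $\Sigma_1\Sigma_2\delta$ |
| General | $\hat\Sigma_2\hat w-\hat\xi_2$ | $\Sigma_2(\mathbb E\hat w-\beta_2)$ |

Compute $\hat\mu'$ in the same way from the second halves, and reject when $\langle\hat\mu,\hat\mu'\rangle$ exceeds the threshold in Lemma 1. The first two statistics take $O(Nd)$ operations.

The vector $\hat w$ uses task 1 only. If $n_1\ge6d$, it is the least-squares estimator. Otherwise, let $R$ be the degree-$\ell$ Chebyshev polynomial of $[\kappa^{-1},1]$, normalized by $R(0)=1$, and write $1-R(s)=\sum_{k=1}^\ell q_ks^k$. We take $\hat w=\sum_kq_k\hat w_k$, where
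$$
\hat w_k=\frac1{(m_1)_k}\sum_{i_1,\dots,i_k\text{ distinct}}(x_{i_1}x_{i_1}^\top)\cdots(x_{i_{k-1}}x_{i_{k-1}}^\top)\,x_{i_k}y_{i_k} \tag{3}
$$
and $(m)_k=m(m-1)\cdots(m-k+1)$. Since $\mathbb E\hat w_k=\Sigma_1^k\beta_1$, we have $\mathbb E\hat w=\beta_1-R(\Sigma_1)\beta_1$.

### 5.2 Application to Transfer Learning

The square of the transfer distance $\|\Sigma_2^{1/2}\delta\|$ is the excess risk on task 2 of the best predictor for task 1. This distance is at least $\|\delta\|/\sqrt\kappa$. In a class with minimax separation $\varepsilon_*$, no estimator of it has error at most $\varepsilon_*/(3\sqrt\kappa)$ with probability $5/6$ uniformly over the class. Indeed, thresholding such an estimator would test $H_0$ against $H_1(0.7\,\varepsilon_*)$. With $d^\alpha$ samples, $\alpha<1$, and general covariate shift, one therefore cannot reliably certify that this distance is below every fixed tolerance, even when it is zero.

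## 6 Conclusions and Future Works

The cost of detecting concept shift depends on the algebraic relation between the two covariances. For a small fixed shift, the exponent of $d$ is $1/2$ when they are equal, $3/4$ when they commute, and close to $1$ in general. The resolvent formula behind the lower bounds extends directly to more tasks. Natural next problems are heterogeneity testing with many tasks and the value of unlabeled data.

# Appendix

**Roadmap.** Section A analyzes the tests. Section B introduces the priors and proves the resolvent formula and its perturbation bound. Section C derives the lower bounds of Theorems 1–3. Section D proves Theorem 4, and Section E discusses limitations.

## A Upper Bounds (Theorems 1 and 2)

If $n_2=1$, the upper bounds follow from $\varepsilon_{\rm all}\le2$. We assume $n_2\ge2$, so that $m_t\ge n_t/3$.

### A.1 Variance Lemmas

**Lemma 1.** Let $\hat\mu,\hat\mu'$ be independent, each with mean $\mu$ and covariance at most $VI$. Suppose that $h^2\ge100V\sqrt d$, that $\|\mu\|\le h/2$ under the null, and that $\|\mu\|\ge h$ under the alternative. Then the test that rejects when $\langle\hat\mu,\hat\mu'\rangle>h^2/2$ has errors summing to less than $1/3$.

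*Proof.* The statistic has mean $\|\mu\|^2$ and variance at most $dV^2+2V\|\mu\|^2$. By Chebyshev's inequality, the type I error is at most $16(dV^2+Vh^2/2)/h^4$ and the type II error is at most $4(dV^2/h^4+2V/h^2)$. Both are below $0.1$. ∎

**Lemma 2.** We have $\operatorname{Cov}(\hat\xi_t)\preceq(6/m_t)I$. If $w$ is independent of $\hat\Sigma_t$, with $\|\mathbb Ew\|\le2$ and $\operatorname{Cov}(w)\preceq VI$, then
$$
\operatorname{Cov}(\hat\Sigma_tw)\preceq\Big(V+\frac{3(4+dV)}{m_t}\Big)I.
$$

*Proof.* Centered Gaussian variables satisfy $\mathbb E[G^2H^2]\le3\,\mathbb EG^2\,\mathbb EH^2$. Since $\mathbb Ey^2\le2$, this gives the first claim. For a unit vector $\theta$, the variable $\theta^\top\hat\Sigma_tw$ has conditional mean $\theta^\top\Sigma_tw$ given $w$, and conditional variance at most $3\|w\|^2/m_t$. Apply the law of total variance with $\mathbb E\|w\|^2\le4+dV$. ∎

The next lemma has only exponential dependence on $k$. This is what keeps the loss in $n_1$ to a constant factor.

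**Lemma 3.** Write $m=m_1$. If $k\le d$ and $k\le m/2$, the statistic (3) satisfies
$$
\operatorname{Cov}(\hat w_k)\preceq C^km^{-1}(1\vee d/m)^{k-1}I.
$$

*Proof.* The vector $\zeta_i=(x_i,y_i)$ has covariance $\Omega$ with $\|\Omega\|\le3$. Write
$$
\zeta_i\zeta_i^\top=\Omega+\Omega^{1/2}H_i\Omega^{1/2},\qquad H_i=g_ig_i^\top-I,\qquad g_i\sim\mathcal N(0,I_{d+1}).
$$
For a unit vector $\theta$, the kernel of $\theta^\top\hat w_k$ is a product of $k$ factors $\zeta_i\zeta_i^\top$, separated by coordinate projections and enclosed between two unit vectors. Expand each factor. Then $\theta^\top(\hat w_k-\mathbb E\hat w_k)$ is a sum of $2^k-1$ terms of the form
$$
W=\frac1{(m)_j}\sum_{i_1,\dots,i_j\text{ distinct}}f(i_1,\dots,i_j),\qquad f(i_1,\dots,i_j)=p^\top H_{i_1}B_1H_{i_2}\cdots B_{j-1}H_{i_j}q.
$$
Here $1\le j\le k$, and $p,q,B_i$ are deterministic with $\|p\|\|q\|\prod_i\|B_i\|\le3^k$. Tuples with different index sets are uncorrelated, so
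$$
\mathbb EW^2=\frac1{(m)_j}\sum_{\pi}\mathbb E\big[f(1,\dots,j)f(\pi_1,\dots,\pi_j)\big],
$$
where $\pi$ runs over the permutations of $\{1,\dots,j\}$.

We have $\mathbb E[(H_i)_{uv}(H_i)_{u'v'}]=\mathbf 1_{u=u',v=v'}+\mathbf 1_{u=v',v=u'}$. Each expectation is therefore a sum of $2^j$ contractions, one for each choice of orientations of the $H_i$ in the second copy of $f$.

To count these contractions, give $p$ the slot $0$, the two indices of $H_i$ the slots $2i-1$ and $2i$, and $q$ the slot $2j+1$. The first copy of $f$ links the slots by the perfect matching
$$
\mathfrak m_0=\{\{0,1\},\{2,3\},\dots,\{2j,2j+1\}\}.
$$
The second copy links them by a perfect matching $\mathfrak m$. Following the second copy from slot $0$ recovers $\pi$ and the orientations from $\mathfrak m$, so each matching occurs at most once.

A cycle of $\mathfrak m_0\cup\mathfrak m$ that avoids both end slots contributes a trace, which is at most $d+1$ times the product of the norms of its factors. The remaining cycles contribute bilinear forms in $p$ and $q$, with no dimension factor. If $\nu(\mathfrak m)$ counts the cycles of the first kind, the contraction is at most $9^k(d+1)^{\nu(\mathfrak m)}$ in absolute value. Summing over all perfect matchings,
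$$
\sum_{\mathfrak m}(d+1)^{\nu(\mathfrak m)}=3\prod_{i=2}^j(d+1+2i)\le3(4d)^{j-1}.
$$
To see the equality, start with the two end links of $\mathfrak m_0$, whose four slots have three matchings, and add the other links one at a time. When $i$ links are present, the new link either forms its own cycle, or is spliced in one of two orientations into one of the $i$ links of $\mathfrak m$, leaving $\nu$ unchanged.

Since $(m)_j\ge(m/2)^j$, we get $\mathbb EW^2\le6\cdot9^km^{-1}(8d/m)^{j-1}$. Minkowski's inequality over the $2^k-1$ terms completes the proof. ∎

### A.2 Proof of the Upper Bounds

The covariance of a difference is at most twice the sum of the two covariances. We use this with Lemma 2 to find $V$, and then apply Lemma 1.

*Equal covariances.* Here $V\le C/n_2$. The mean $\mu$ vanishes under the null and satisfies $\|\mu\|\ge\|\delta\|/\kappa$. Thus $\varepsilon_{\rm eq}^2\le Ca$.

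*Commuting covariances.* Here $V\le C(1/n_2+d/(n_1n_2))$. The mean vanishes under the null and satisfies $\|\mu\|\ge\|\delta\|/\kappa^2$. Thus $\varepsilon_{\rm com}^2\le Ca(1+d/n_1)$.

*General covariances, $n_1\ge6d$.* Least squares is unbiased, with covariance $\sigma_1^2\Sigma_1^{-1}/(m_1-d-1)\preceq(C/n_1)I$. Hence $\mu=\Sigma_2\delta$ and $V\le C/n_2$, so $\varepsilon_{\rm all}^2\le Ca$. This suffices because $\Phi_\kappa\ge1\wedge a$.

*General covariances, $n_1<6d$.* Put $\gamma=C_0d/n_1$ for a large constant $C_0\ge96$, so that $\gamma\ge16$. We need only consider degrees $\ell$ with $a\gamma^\ell\le1$. For these, $16^\ell\le n_2\le n_1<6d$, so Lemma 3 applies to every $k\le\ell$.

The roots of $R$ lie in $[\kappa^{-1},1]$, which gives $\sum_k|q_k|\le(1+\kappa)^\ell$. By (2), $|R|\le1\wedge2\rho_\kappa^\ell$ on that interval. If $C_0$ is large enough, Lemma 3 and Minkowski's inequality give $\operatorname{Cov}(\hat w)\preceq d^{-1}\gamma^\ell I$. Lemma 2 then gives $V\le C\gamma^\ell/n_2$.

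Under the null, $\|\mu\|\le2\rho_\kappa^\ell$. In general, $\|\mu\|\ge(\|\delta\|-2\rho_\kappa^\ell)/\kappa$. Lemma 1 yields $\varepsilon_{\rm all}^2\le C(\rho_\kappa^{2\ell}+a\gamma^\ell)$, and we minimize over $\ell$. ∎

## B The Priors and Their Resolvent

### B.1 Reduction to Conditional Covariances

**Lemma 4.** Suppose that two priors have the following properties.

* They give probability at least $0.9$ to $H_0$ and to $H_1(\varepsilon)$, respectively, within a given class.
* They induce the same law of $X$.
* Given $X$, the vector $Y$ is centered Gaussian, with respective covariances $\mathcal C_0,\mathcal C_1\succeq I/2$.
* With probability at least $0.9$, $\|\mathcal C_1-\mathcal C_0\|_F\le0.1$.

Then the minimax separation of the class is at least $\varepsilon$.

*Proof.* Let $\lambda_i$ be the eigenvalues of $\mathcal C_0^{-1/2}(\mathcal C_1-\mathcal C_0)\mathcal C_0^{-1/2}$. On the last event, $\sum_i\lambda_i^2\le0.04$, so the conditional Kullback–Leibler divergence is $\frac12\sum_i(\lambda_i-\log(1+\lambda_i))\le0.02$. By Pinsker's inequality, the two laws of $(X,Y)$ are within total variation $0.1+0.1$. The worst-case errors of any test therefore sum to at least $1-0.2-0.1-0.1>1/3$. ∎

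### B.2 An Exact Resolvent Formula

Fix $\kappa_0\in(1,\kappa)$. A *template* is a pair of symmetric $r\times r$ matrices with $\kappa_0^{-1}I\preceq S_t\preceq I$. Put $E_t=S_t^{-1}-I\succeq0$. Draw $U\in\mathbb R^{d\times r}$ with density proportional to
$$
e^{-d\|U\|_F^2/2}\prod_{t=1}^2\det(I+UE_tU^\top)^{-n_t/2}.
$$
For deterministic vectors $b_1,b_2\in\mathbb R^r$, set
$$
\Sigma_t=(I+UE_tU^\top)^{-1},\qquad\beta_t=Ub_t. \tag{4}
$$
The law of $X$ depends on the template, but not on $b_1,b_2$ or the noise levels. On $\mathbb R^r\otimes\mathbb R^N$, define
$$
\mathbf S=\sum_tS_t\otimes P_t,\qquad\mathbf A=I-\mathbf S,\qquad\mathbf D=I_r\otimes D,\qquad\boldsymbol\Gamma=\mathbf D(I+\mathbf A\mathbf D)^{-1}.
$$
Also define the $rN\times N$ matrices $\mathbf b=\sum_tb_t\otimes P_t$ and $\boldsymbol\xi=\mathbf S\mathbf b$. We work with a Kronecker-structured resolvent on the sample side, as is done for multi-task ridge regression in [9].

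**Lemma 5.** Given $X$, the vector $Y$ is centered Gaussian with covariance $\sum_t\sigma_t^2P_t+M$, where
$$
M=\sum_t(b_t^\top S_tb_t)P_t+\boldsymbol\xi^\top\boldsymbol\Gamma\boldsymbol\xi. \tag{5}
$$
The matrix $\boldsymbol\Gamma$ is symmetric, and $\|\boldsymbol\Gamma\|\le\|D\|+\kappa\|D\|^2$.

*Proof.* The determinants in the prior cancel the normalizing factors in the density of $X$ given $U$. Hence the density of $U$ given $X$ is proportional to
$$
\exp\Big(-\frac d2\|U\|_F^2-\frac12\operatorname{vec}(XU)^\top\mathbf E\operatorname{vec}(XU)\Big),\qquad\mathbf E=\mathbf S^{-1}-I. \tag{6}
$$
Without the second term, $\operatorname{vec}(XU)$ would be Gaussian with covariance $\mathbf K=I+\mathbf D$. With it, the covariance is $\mathbf K(I+\mathbf E\mathbf K)^{-1}$. Now
$$
I+\mathbf E\mathbf K=\mathbf S^{-1}(I+\mathbf A\mathbf D),\qquad\mathbf K=(I+\mathbf A\mathbf D)+\mathbf S\mathbf D,
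$$
so this covariance equals $\mathbf S+\mathbf S\boldsymbol\Gamma\mathbf S$. The noiseless response vector is $\mathbf b^\top\operatorname{vec}(XU)$, which proves (5).

Finally, $D\succeq-I$ implies $I+\mathbf A^{1/2}\mathbf D\mathbf A^{1/2}\succeq\mathbf S\succeq\kappa^{-1}I$. The remaining claims follow from
$$
\boldsymbol\Gamma=\mathbf D-\mathbf D\mathbf A^{1/2}(I+\mathbf A^{1/2}\mathbf D\mathbf A^{1/2})^{-1}\mathbf A^{1/2}\mathbf D.\qquad∎
$$

### B.3 Typical Behavior of the Prior

**Lemma 6.** Let $N\le(1-\eta)d$ and $r\le\sqrt d$, and fix $u\in\mathbb R^r$. With probability at least $0.99$, all of the following hold:

1. $\kappa^{-1}I\preceq\Sigma_t\preceq I$, $\ \|U\|^2\le2$, and $\|Uu\|^2\ge\frac\eta2\|u\|^2$;
2. $\|D\|\le C\sqrt{n_1/d}$, $\ \|D_{22}\|\le C\sqrt{n_2/d}$, and $\frac{\eta^2}5I\preceq K\preceq6I$.

*Proof.* We use the following fact [7]. For $p\le q$, the singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt p+s$ of $\sqrt q$ with probability at least $1-2e^{-s^2/2}$. We take $s=10$.

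By (6), given $X$, the matrix $U$ is centered Gaussian with covariance at most $I/d$. Decreasing the covariance of a centered Gaussian can only increase the probability of a symmetric convex set [1]. Thus $\|U\|\le1+(\sqrt r+10)/\sqrt d$, except with probability $2e^{-50}$. For large $d$ this gives $\|U\|^2\le2$ and $\|\Sigma_t^{-1}\|\le1+(\kappa_0-1)\|U\|^2\le\kappa$.

The second term of (6) does not involve the component of $U$ in $\ker X$. Hence $d\|Uu\|^2$ is at least $\|u\|^2$ times a chi-squared variable with $d-N\ge\eta d$ degrees of freedom. This proves item 1 for large $d$.

Next, condition on $U$, and let $\Pi$ project onto its column space, which has dimension $r$ almost surely. Each $\Sigma_t$ is at most $I$ and acts as the identity on the orthogonal complement. Therefore
$$
dK=GG^\top+X\Pi X^\top,
$$
where $G$ is a standard Gaussian $N\times(d-r)$ matrix. Moreover, $\|X_t\Pi\|\le\sqrt{n_t}+\sqrt r+10$, except with probability $2e^{-50}$.

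Apply the singular value bound to $G$ and to its last $n_2$ rows. Since $r/d\le d^{-1/2}$, the bounds on $D$ and $D_{22}$ follow. We also get $\lambda_{\min}(K)\ge(1-\sqrt{1-\eta})^2-o(1)\ge\eta^2/5$ and $\|K\|\le4+1+o(1)$. ∎

### B.4 A Perturbation of Rank Two

Fix $\kappa'\in(1,\kappa)$. For Theorems 1 and 3, take $\kappa'=\sqrt\kappa$. Choose $\kappa^{-1}<s_-<s_+<1$ with $s_+/s_-=\kappa'$, and put
$$
\tau_0=\tfrac12\min\{1-s_+,\ s_--\kappa^{-1}\},\qquad\kappa_0^{-1}=s_--\tau_0.
$$

Let $S$ and $S'$ be diagonal $m\times m$ matrices with entries in $[s_-,1]$ and $[s_-,s_+]$, respectively. Let $v,b\in\mathbb R^m$ satisfy $\|v\|=1$, $\|b\|=1/(4\kappa)$ and $\omega:=v^\top b>0$. For $0<\tau\le\tau_0$, define a template on $\mathbb R^m\oplus\mathbb R^m\oplus\mathbb R$ by
$$
S_1=\begin{pmatrix}S&0&0\\0&S&0\\0&0&1\end{pmatrix},\qquad
S_2=\begin{pmatrix}S'&0&0\\0&S'&\tau v\\0&\tau v^\top&s_+\end{pmatrix}.
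$$
Both hypotheses use this template. Their coefficients are
$$
\text{null: }\ b_1=b_2=(b,0,0),\qquad\text{alternative: }\ b_1=(0,b,0),\quad b_2=S_2^{-1}(0,S'b,0).
$$
All these vectors have norm at most $1/4$.

Let $M_0$ and $M_1$ be the matrices (5) under the two hypotheses. Let $\mathbf A_0$ and $\boldsymbol\Gamma_0$ be the values of $\mathbf A$ and $\boldsymbol\Gamma$ at $\tau=0$. Write $\bar v=(0,v,0)$ and $e_*=(0,0,1)$. From now on $\boldsymbol\xi$ refers to the alternative, so that
$$
\boldsymbol\xi=(0,Sb,0)\otimes P_1+(0,S'b,0)\otimes P_2.
$$
Finally, define $F=\boldsymbol\xi^\top\boldsymbol\Gamma_0(\bar v\otimes I_N)$.

**Lemma 7.** Under the alternative, $\|b_1-b_2\|\ge\tau\omega$. There is a deterministic $\Delta\in[0,\kappa\tau^2\omega^2]$ such that, whenever item 2 of Lemma 6 holds,
$$
\|M_1-M_0-\Delta P_2\|_F\le C\tau^2\|F\|^2/a.
$$

*Proof.* Under the alternative, $S_2(b_1-b_2)=\tau\omega e_*$. Since $S_2\preceq I$, the first claim follows. Since $b_1^\top e_*=0$, we also have
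$$
b_2^\top S_2b_2=b^\top S'b+\Delta,\qquad\Delta=\tau^2\omega^2\,e_*^\top S_2^{-1}e_*.
$$
The first summand of the template is a decoupled copy of the second summand at $\tau=0$. Hence (5) gives
$$
M_1-M_0-\Delta P_2=\boldsymbol\xi^\top(\boldsymbol\Gamma-\boldsymbol\Gamma_0)\boldsymbol\xi.
$$

Put $\mathbf v=\bar v\otimes P_2$ and $\mathbf e=e_*\otimes P_2$, so that $\mathbf V:=\mathbf A_0-\mathbf A=\tau(\mathbf v\mathbf e^\top+\mathbf e\mathbf v^\top)$. The resolvent identity gives
$$
\boldsymbol\Gamma-\boldsymbol\Gamma_0=\boldsymbol\Gamma_0\mathbf V\boldsymbol\Gamma=\boldsymbol\Gamma_0\mathbf V\boldsymbol\Gamma_0+\boldsymbol\Gamma_0\mathbf V\boldsymbol\Gamma\mathbf V\boldsymbol\Gamma_0.
$$
The matrix $\boldsymbol\Gamma_0$ is block diagonal in the template coordinates, so $\boldsymbol\xi^\top\boldsymbol\Gamma_0\mathbf e=0$ and $\mathbf v^\top\boldsymbol\Gamma_0\mathbf e=0$. With $J=\mathbf e^\top\boldsymbol\Gamma_0\mathbf e$, the two forms of the identity yield
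$$
\boldsymbol\xi^\top(\boldsymbol\Gamma-\boldsymbol\Gamma_0)\boldsymbol\xi=\tau^2F(\mathbf e^\top\boldsymbol\Gamma\mathbf e)F^\top,\qquad\mathbf e^\top\boldsymbol\Gamma\mathbf e=J(I+\tau\mathbf v^\top\boldsymbol\Gamma\mathbf e).
$$

The last diagonal entry of $S_1$ is $1$, so the last block of $\mathbf A_0$ is $(1-s_+)P_2$. The only nonzero block of $J$ is therefore $D_{22}(I+(1-s_+)D_{22})^{-1}$. It follows that
$$
\|J\|_F\le\kappa\sqrt{n_2}\,\|D_{22}\|\le Cn_2/\sqrt d=C/a.
$$
Lemma 5 gives $\|\boldsymbol\Gamma\|\le C$, which completes the proof. ∎

## C Lower Bounds (Theorems 1–3)

### C.1 Equal Covariances

Take $\Sigma_1=\Sigma_2=I$, $\beta_1=0$ and $\sigma_1=1$. Under the null, take $\beta_2=0$ and $\sigma_2=1$. Under the alternative, take $\beta_2\sim\mathcal N(0,\tau^2I/d)$ and $\sigma_2^2=1-\tau^2$, where $\tau^2=c(1\wedge a)\le1/2$.

For large $d$, we have $\|\beta_2\|^2\in[\tau^2/2,2\tau^2]$ with probability at least $0.9$. The conditional covariances differ by $\tau^2D_{22}$, and $\mathbb E\|D_{22}\|_F^2=n_2(n_2+1)/d\le2/a^2$. For small $c$, Markov's inequality and Lemma 4 give
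$$
\varepsilon_{\rm eq}^2\ge c(1\wedge a). \tag{7}
$$

### C.2 A General Bound

Use the construction of Section B.4, with $N\le(1-\eta)d$ and $2m+1\le\sqrt d$. Set all noise variances to $1$, except that $\sigma_2^2=1-\Delta\ge1/2$ under the alternative. This cancels the term $\Delta P_2$ in Lemma 7. By Lemma 6 with $u=b_1-b_2$, each prior satisfies Assumption 1 with probability at least $0.99$, and on the same event the alternative has $\|\delta\|^2\ge\frac\eta2\tau^2\omega^2$.

Suppose that $\|F\|\le\omega g$ whenever item 2 of Lemma 6 holds, for a number $g$ that does not depend on $\tau$. Choose $\tau^2=\min\{\tau_0^2,\ ca/(\omega g)^2\}$ with $c$ small. Lemmas 7 and 4 show that the squared minimax separation is at least
$$
c\,\min\{\omega^2,\ a/g^2\}. \tag{8}
$$

### C.3 Commuting Covariances

If $n_1>d/4$, then (7) already gives the lower bound of Theorem 1(ii). Otherwise take $\eta=1/2$, $m=1$, $S=1$, $S'=s_+$, $v=1$ and $b=\omega=1/(4\kappa)$.

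Then $S_1=I$, so $\Sigma_1=I$ by (4), and the two covariances commute exactly. Also,
$$
\|F\|\le\omega\|\boldsymbol\Gamma_0\|\le C\omega\sqrt{n_1/d}.
$$
Thus (8) gives $\varepsilon_{\rm com}^2\ge c\min\{1,ad/n_1\}$. Together with (7), this completes the proof of Theorem 1. ∎

### C.4 General Covariances

Fix $\ell\ge0$ with $2\ell+3\le\sqrt d$, and write $\rho=\rho_{\kappa'}$. Let $s_0,\dots,s_\ell$ be the extremal points of the degree-$\ell$ Chebyshev polynomial of $[s_-,s_+]$. For $\ell=0$, take $s_0=s_+$. Set
$$
S=S'=\operatorname{diag}(s_0,\dots,s_\ell),\qquad e_j=s_j^{-1}-1>0.
$$
Now $S_1-S_2$ has rank at most two. Hence so do $E_1-E_2$ and $\Sigma_1-\Sigma_2$.

For $k_0\ge1$, expand in partial fractions:
$$
\frac{(1-k/k_0)^\ell}{\prod_{j=0}^\ell(1+e_jk)}=\sum_{j=0}^\ell\frac{w_j}{1+e_jk},\qquad w_j=\frac{(e_j+1/k_0)^\ell}{\prod_{i\ne j}(e_j-e_i)}. \tag{9}
$$
Evaluating at $k=0$ gives $\sum_jw_j=1$.

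For $k_0=1$, we have $w_j=\prod_{i\ne j}s_i/(s_i-s_j)$, which is the $j$-th Lagrange basis polynomial evaluated at zero. These weights alternate in sign, as do the values of the Chebyshev polynomial at the nodes. Interpolating that polynomial and using (2) gives
$$
\|w\|_1=T_\ell\Big(\frac{\kappa'+1}{\kappa'-1}\Big)\in[\tfrac12\rho^{-\ell},\rho^{-\ell}]. \tag{10}
$$
Each $|w_j|$ is nonincreasing in $k_0$, so $\|w\|_1\le\rho^{-\ell}$ for all $k_0\ge1$.

Choose
$$
v_j=\operatorname{sgn}(w_j)\sqrt{\frac{|w_j|}{\|w\|_1}},\qquad (b)_j=\frac{|v_j|}{4\kappa}.
$$
Then $\omega=1/(4\kappa\|w\|_1)\ge\rho^\ell/(4\kappa)$ and $v_j(b)_j=\omega w_j$. The block of $\boldsymbol\Gamma_0$ belonging to the node $s_j$ is
$$
D(I+(1-s_j)D)^{-1}=s_j^{-1}D(I+e_jK)^{-1}.
$$
By (9),
$$
F=\omega\sum_jw_jD(I+e_jK)^{-1}=\omega D(I-K/k_0)^\ell\prod_j(I+e_jK)^{-1}.
$$
Since $K\succeq0$, we conclude that
$$
\|F\|\le\omega\,\|D\|\,\|I-K/k_0\|^\ell. \tag{11}
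$$

**Proof of the lower bound in Theorem 2.** Take $\eta=1/2$. Let $C_1\ge4$ be such that Lemma 6 gives $\|D\|^2\le C_1n_1/d$. Put $\gamma=d/(C_1n_1)$ and $\Phi=\Phi_{\kappa'}(C_1n_1,n_2)$.

If $\gamma\le1$, then $\Phi=1\wedge a$, and (7) applies. If $\gamma>1$, then $N\le d/2$. In this case (8) and (11) with $k_0=1$ give
$$
\varepsilon_{\rm all}^2\ge c\min\{\rho^{2\ell},\ a\gamma^{\ell+1}\}. \tag{12}
$$

Choose the smallest $\ell\ge0$ with $a\gamma^{\ell+1}\ge\rho^{2\ell+2}$. Using degree $\ell+1$ in the definition of $\Phi$ gives $\Phi\le2a\gamma^{\ell+1}$. If $\ell=0$, then also $\Phi\le1=\rho^{2\ell}$. If $\ell\ge1$, minimality gives $a\gamma^\ell<\rho^{2\ell}$, so $\Phi\le2\rho^{2\ell}$. In that case $\rho^{2\ell}>a\ge d^{-1/2}$, so $\ell\le C\log d$ and the choice is admissible. The right side of (12) is therefore at least $c\Phi$. ∎

**Proof of Theorem 3.** By (7), we may assume $a<1$. Take $k_0=6$. By Lemma 6 and (11), we can use $g=5\vartheta^\ell$, where $\vartheta=1-\eta^2/30$. Thus (8) gives
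$$
\varepsilon_{\rm all}^2\ge c\min\{\rho^{2\ell},\ a\vartheta^{-2\ell}\}.
$$
Choose $\ell=\lfloor\log(1/a)/(4\log(1/\rho))\rfloor$, which is at most $C\log d$. The first term is at least $a^{1/2}$. The second is at least $\vartheta^2a^{1-c'}$, where $c'=\log(1/\vartheta)/(2\log(1/\rho))>0$. ∎

## D Known Noise (Proof of Theorem 4)

Let $n_1=n_2=n$ and $\sigma_1=\sigma_2=1$, and let $C_2$ be a large constant.

If $n\ge d/C_2$, use the priors of Section C.1 without changing the noise. The conditional covariances differ by $\tau^2K_{22}$, and $\mathbb E\|K_{22}\|_F^2=n+n(n+1)/d\le C/a^2$. This gives the lower bound $c(1\wedge a)$, which suffices in this range.

If $n<d/C_2$, take three disjoint blocks of $\lfloor d/3\rfloor$ features, with independent priors of the form (4). Any remaining features have identity covariance and zero coefficients. Given $X$, the signals from the three blocks are independent centered Gaussian vectors, so their covariances add. Lemmas 5–7 apply to each block with its own matrices $K$ and $D$. Put $g^2=(C_2n/d)^{\ell+1}$, with $\ell=0$ for the commuting class.

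*First two blocks.* On the first block, use the construction of Section C.3 for the commuting class, or that of Section C.4 with $k_0=1$ for the general class. On the second block, use the same construction with the tasks exchanged. By Lemma 7, these blocks together contribute $\Delta P_2+\Delta P_1=\Delta I$ to $\mathcal C_1-\mathcal C_0$, up to an error of Frobenius norm at most $C\tau^2\omega^2g^2/a$.

*Third block.* Let $\tilde s_j,\tilde e_j,\tilde w_j$ be the quantities of Section C.4 for degree $2\ell+2$ and $k_0=1$. Take $S_1=S_2=\operatorname{diag}(\tilde s_j)$, and give both tasks the same coefficient vector $\tilde b$, defined by
$$
\tilde s_j\tilde b_j^2=\Delta\max(\tilde w_j,0)\ \text{ under the null},\qquad\tilde s_j\tilde b_j^2=\Delta\max(-\tilde w_j,0)\ \text{ under the alternative}.
$$
By (5) and (9), this block contributes
$$
-\Delta\sum_j\tilde w_j\big(I+D(I+\tilde e_jK)^{-1}\big)=-\Delta I-\Delta D^{2\ell+3}\prod_j(I+\tilde e_jK)^{-1}
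$$
to $\mathcal C_1-\mathcal C_0$. The last term has Frobenius norm at most $\Delta\sqrt{2n}\,\|D\|^{2\ell+3}\le C\tau^2\omega^2g^2/a$. By (10), $\omega\le\rho^\ell/(2\kappa)$ and $\|\tilde w\|_1\le\rho^{-2\ell-2}$. Hence
$$
\|\tilde b\|^2\le\kappa\Delta\|\tilde w\|_1\le\frac{\tau^2}{4\rho^2}\le\frac1{16}\qquad\text{for }\tau\le\rho/2.
$$

*Conclusion.* The terms $\Delta I$ cancel. With probability at least $0.97$, Assumption 1 holds, $\|\mathcal C_1-\mathcal C_0\|_F\le C\tau^2\omega^2g^2/a$, and under the alternative $\|\delta\|^2\ge c\tau^2\omega^2$. In the commuting construction, $\Sigma_1=I$ on the first block, $\Sigma_2=I$ on the second, and $\Sigma_1=\Sigma_2$ on the third, so the covariances commute exactly.

Choose $\tau$ as in Section C.2, with $\tau_0\wedge\rho/2$ in place of $\tau_0$. Lemma 4 gives (8) again, and the deductions of Sections C.3 and C.4 apply with $C_2$ in place of $C_1$. ∎

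## E Limitations

Theorem 2 leaves a constant factor in $n_1$. When $n_1$ is proportional to $d$ and below $6d$, it therefore does not identify the exact power of $d$ in the separation. For $n_2\asymp d$, we prove that the classical rate fails if $n_1+n_2\le(1-\eta)d$ and holds if $n_1\ge6d$, but we do not locate the transition between these conditions.

Theorem 4 covers equal sample sizes only. The upper bound of Theorem 2 uses Gaussian moment identities, and direct evaluation of (3) is expensive for large degrees. The tests of Theorem 1 have neither of these last two drawbacks, since they run in linear time and their analysis uses only fourth moments.
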